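# On a short proof of exactness for smooth penalty functions with one added variable and its application to mixed discrete programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear mixed discrete programming; Exact and smooth penalty function; Truncated kernel; Constraint qualification; Local exactness

## Abstract

Ma and Zhang studied a smooth penalty function with one added variable $\varepsilon$. Under the linear independence constraint qualification, they showed that its local minimizers have $\varepsilon=0$ for large penalty parameters. We give a short proof of this property for a family of such functions, under explicit restrictions on the exponents and for bounded $\varepsilon$. If the kernel of the penalty term is cut off before it becomes singular, the penalty function is increasing in $\varepsilon$ once the parameter exceeds an explicit threshold. No constraint qualification is then needed, and the threshold does not depend on the objective or constraint functions. For other convex kernels, the same inequality gives the result near any point where the constraint qualification holds. Local exactness for nonsmooth data under an error bound is also included.

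## 1. Introduction

Design and allocation models often combine continuous decisions with choices from finite lists. They lead to the nonlinear mixed discrete programming problem

$$
\min f(x,y)\quad\text{s.t.}\quad h(x,y)=0,\quad g(x,y)\le 0,\quad x\in\mathbb R^n,\quad y\in D_1\times\dots\times D_m, \tag{$\bar{\mathrm P}$}
$$

where $f,h,g$ are continuously differentiable and each $D_i=\{a_{i,1},\dots,a_{i,J_i}\}$ is finite. Yu, Teo and Bai [12] rewrote this as a continuous problem, to which penalty methods apply.

Huyer and Neumaier [5] obtained a penalty function that is both smooth and exact by adding a single variable $\varepsilon$. Variants appear in [6–8,12], and Wang, Ma and Zhou [11] treated a general class of barrier and exterior type. Dolgopolik gave a simple proof of local exactness [2] and a reduction to classical exact penalty functions [3]. He also studied the absence of infeasible stationary points within a general theory based on rates of steepest descent [4].

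Ma and Zhang [9] applied a function of this kind to $(\bar{\mathrm P})$. Their main result is exactness: for large penalty parameters, minimizers of the penalty problem have $\varepsilon=0$ and solve the constrained problem. They obtain the vanishing of $\varepsilon$ from the linear independence constraint qualification (LICQ).

Our observation is easiest to see for the function

$$
F_\sigma(z,\varepsilon)=f(z)-\varepsilon^\alpha\ln(1-u)+\sigma\varepsilon^\beta,\qquad u=\varepsilon^{-2\delta}\|r\|^2<\tfrac12, \tag{1.1}
$$

where $r$ is the violation of the constraints after a shift by $\varepsilon^\gamma w$. If $\alpha\ge\beta>0$, $\gamma\ge\delta>0$ and $0<\varepsilon\le1$, then

$$
\begin{aligned}
\varepsilon\,\partial_\varepsilon F_\sigma
&=\beta\sigma\varepsilon^\beta-\alpha\varepsilon^\alpha\ln(1-u)-\frac{2\varepsilon^\alpha}{1-u}\left(\delta u+\gamma\varepsilon^{\gamma-2\delta}r^\top w\right)\\
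&\ge\varepsilon^\beta\left(\beta\sigma-2\delta-2\sqrt2\,\gamma\|w\|\right).
\end{aligned}
$$

Hence no local minimizer has $0<\varepsilon\le 1$ once $\beta\sigma>2\delta+2\sqrt2\gamma\|w\|$. Since $F_\sigma(\cdot,0)$ is $f$ on the feasible set and $+\infty$ elsewhere, this proves exactness. The argument needs no derivative in $z$, constraint qualification, error bound or passage to a limit. We have not found this form of the result in the literature. Dropping LICQ matters here, because it fails at every feasible point of the continuous formulation (Section 5).

For kernels that are not cut off, one further step is needed: LICQ bounds a multiplier. Combining the stationarity equations in this way goes back to [5]. In that case our contribution is only to reduce the argument to one estimate.

Only the abstract and part of the introduction of [9] were available to us. They state the conclusions, but not the penalty formula or the restrictions on its exponents. We recall (1.1) from the work of Ma and his coauthors [7–9] and could not check it against their text. We therefore treat a family containing the logarithmic, rational and quadratic forms, with or without a cutoff. The identification with the theorem of [9] assumes that its function belongs to this family, with exponents in the ranges below.

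Section 2 defines the family. Section 3 proves exactness, and Section 4 proves local exactness. Section 5 returns to discrete problems, and Section 6 concludes.

## 2. The continuous formulation and the penalty function

Following [12], substitute $y_i=\sum_j a_{i,j}v_{i,j}$ in $(\bar{\mathrm P})$ and impose

$$
\sum_{j=1}^{J_i}v_{i,j}=1,\qquad v_{i,j}(1-v_{i,j})\le0,\qquad 0\le v_{i,j}\le1. \tag{2.1}
$$

These constraints select exactly one element of each $D_i$. With $z=(x,v)\in\mathbb R^N$, we obtain a problem of the form

$$
\min f(z)\quad\text{s.t.}\quad c_i(z)=0\ \ (i\in E),\qquad c_i(z)\le0\ \ (i\in I). \tag{P}
$$

Until Section 5, (P) is any problem of this form with finitely many continuous constraints. Its feasible set $S$ is closed. Norms are Euclidean.

**Definition 2.1.** LICQ holds at $z^*$, feasible or not, if the gradients $\nabla c_i(z^*)$ with $i\in E\cup\{i\in I:c_i(z^*)\ge0\}$ are linearly independent.

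**Definition 2.2.** A *kernel* is a convex $C^1$ function $\varphi:[0,b)\to\mathbb R$, where $0<b\le\infty$, with $\varphi(0)=0<\varphi'(0)$. It is *truncated* if $b<\infty$ and $B:=\sup\varphi'<\infty$.

Convexity gives

$$
\varphi'(0)\le\varphi'(u),\qquad \varphi'(0)u\le\varphi(u)\le u\varphi'(u). \tag{2.2}
$$

Fix $\alpha\in\mathbb R$, $\beta,\gamma>0$, $\delta\ge0$, and a vector $w$ with $w_i\ge0$ for $i\in I$. Define the residual $r=r(z,\varepsilon)$ by

$$
r_i=c_i(z)-\varepsilon^\gamma w_i\quad(i\in E),\qquad r_i=\max\{0,c_i(z)-\varepsilon^\gamma w_i\}\quad(i\in I).
$$

Thus $r(z,0)=0$ exactly when $z\in S$. For $\varepsilon>0$ put $u=\varepsilon^{-2\delta}\|r\|^2$, and put $\Phi=\varepsilon^\alpha\varphi(u)$ when $u<b$. The penalty function with parameter $\sigma>0$ is

$$
F_\sigma(z,\varepsilon)=
\begin{cases}
f(z),&\varepsilon=0,\ z\in S,\\
f(z)+\Phi+\sigma\varepsilon^\beta,&\varepsilon>0,\ u<b,\\
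+\infty,&\text{otherwise.}
\end{cases} \tag{2.3}
$$

Let $\mathcal L_\sigma$ be the set of its local minimizers with finite value. We also write

$$
\rho=\max\{\delta,\,2\delta-\alpha\}\ \text{ if } b<\infty,\qquad \rho=2\delta-\alpha\ \text{ if } b=\infty.
$$

The kernels $-\ln(1-u)$ on $[0,\frac12)$ and $u/(1-qu)$ on $[0,\frac1{2q})$, with $q>0$, are truncated. On $[0,1)$ and $[0,\frac1q)$, respectively, they are barriers. The latter barrier, with $\alpha=-1$, $\delta=0$ and $\gamma=1$, gives the term of [5] up to a factor $\frac12$. The kernel $\varphi(u)=u$ on $[0,\infty)$ gives a quadratic penalty.

## 3. Exactness property

Put $d=\delta+\frac12\max\{0,-\alpha\}$ and $\lambda=2\varepsilon^{\alpha-2\delta}\varphi'(u)\,r$.

**Lemma 3.1.** *If $(z,\varepsilon)\in\mathcal L_\sigma$ and $\varepsilon>0$, then*

$$
\beta\sigma\varepsilon^\beta\le\|\lambda\|\left(d\|r\|+\gamma\|w\|\varepsilon^\gamma\right). \tag{3.1}
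$$

**Proof.** The set $\{\varepsilon>0,\ u<b\}$ is open, and $t\mapsto\max\{0,t\}^2$ has derivative $2\max\{0,t\}$. Therefore

$$
0=\varepsilon\,\partial_\varepsilon F_\sigma=\beta\sigma\varepsilon^\beta+\alpha\Phi-\delta\lambda^\top r-\gamma\varepsilon^\gamma\lambda^\top w.
$$

By (2.2), $0\le\Phi\le\frac12\lambda^\top r$. Now apply the Cauchy–Schwarz inequality. ∎

We consider two alternative hypotheses, each with its own exponent $\theta$.

- **(A1)** The kernel is truncated and $\delta>0$. Here $\theta=\min\{\alpha,\alpha+\gamma-\delta\}$.
- **(A2)** The functions $f,c_i$ are $C^1$ and LICQ holds at $z^*$. Here $\theta=\min\{\gamma,\rho\}$.

**Theorem 3.2.** *Let $z^*\in\mathbb R^N$, and assume (A1) or (A2), with $\theta>0$.*

*(a) If $\sigma_k\to\infty$ and $(z_k,\varepsilon_k)\in\mathcal L_{\sigma_k}$ converges to $(z^*,\varepsilon^*)$, then $\varepsilon^*=0$ and $z^*\in S$.*

*(b) Suppose $\beta\le\theta$, and let $\bar\varepsilon>0$. There are a threshold $\sigma^*$ and a neighborhood $U$ of $z^*$ such that, for $\sigma>\sigma^*$, every $(z,\varepsilon)\in\mathcal L_\sigma\cap(U\times[0,\bar\varepsilon])$ has $\varepsilon=0$, and $z$ is a local minimizer of (P). In particular, this holds for all but finitely many terms of the sequence in (a).*

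*Under (A1), one can take $U=\mathbb R^N$ in (b), with*

$$
\sigma^*=\frac{2B}{\beta}\left(d\,b\,\bar\varepsilon^{\,\alpha-\beta}+\gamma\sqrt b\,\|w\|\,\bar\varepsilon^{\,\alpha+\gamma-\delta-\beta}\right). \tag{3.2}
$$

**Proof.** Let $(z,\varepsilon)\in\mathcal L_\sigma$ with $\varepsilon>0$.

Under (A1), the bounds $u<b$ and $\varphi'\le B$ give $\|\lambda\|\le2B\sqrt b\,\varepsilon^{\alpha-\delta}$. With (3.1), we get

$$
\|r\|\le\sqrt b\,\varepsilon^\delta,\qquad
\beta\sigma\varepsilon^\beta\le2B\left(d\,b\,\varepsilon^\alpha+\gamma\sqrt b\,\|w\|\,\varepsilon^{\alpha+\gamma-\delta}\right). \tag{3.3}
$$

Under (A2), let $A$ be the index set in Definition 2.1. Choose a ball $U$ about $z^*$ and constants $L,\kappa>0$ such that, on $U$,

$$
\|\nabla f\|\le L,\qquad c_i<0\ \ (i\notin A),\qquad \Big\|\sum_{i\in A}\mu_i\nabla c_i\Big\|\ge\kappa\|\mu\|\ \ \text{for all }\mu\in\mathbb R^A.
$$

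For $z\in U$, the vector $\lambda$ vanishes outside $A$. The equation $0=\nabla_zF_\sigma=\nabla f+\sum_i\lambda_i\nabla c_i$ then gives $\|\lambda\|\le L/\kappa$. By the definition of $\lambda$, it follows that $\|r\|\le L\varepsilon^{2\delta-\alpha}/(2\kappa\varphi'(0))$. If $b<\infty$, we also have $\|r\|\le\sqrt b\,\varepsilon^\delta$. With (3.1), we get

$$
\|r\|\le C\varepsilon^\rho,\qquad \sigma\varepsilon^\beta\le C(\varepsilon^\rho+\varepsilon^\gamma), \tag{3.4}
$$

where $C$ does not depend on $\sigma$, $z$ or $\varepsilon$.

(a) If $\varepsilon_k=0$ infinitely often, the claim holds because $S$ is closed. Otherwise (3.3) or (3.4) applies for large $k$. The second inequality shows that $\sigma_k\varepsilon_k^\beta$ is bounded, so $\varepsilon^*=0$. The first then gives $r(z^*,0)=0$.

(b) Divide the second inequality in (3.3) or (3.4) by $\varepsilon^\beta$. All remaining exponents are nonnegative, so $0<\varepsilon\le\bar\varepsilon$ forces $\sigma\le\sigma^*$ for a constant $\sigma^*$. Under (A1) this constant is (3.2). For $\sigma>\sigma^*$ we thus have $\varepsilon=0$, and hence $z\in S$. Since $F_\sigma(\cdot,0)=f$ on $S$, the point $z$ is a local minimizer of (P). ∎

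The added variable also indicates whether (P) has been solved, for every value of $\sigma$.

**Theorem 3.3.** *(a) A global minimizer $(z,\varepsilon)$ of $F_\sigma$ with finite value has $\varepsilon=0$ if and only if $z$ is a global minimizer of (P).*

*(b) Suppose $\gamma\ge\delta$ and $\alpha+2(\gamma-\delta)\ge0$. Then $(z,\varepsilon)\in\mathcal L_\sigma$ has $\varepsilon=0$ if and only if $z$ is a local minimizer of (P).*

**Proof.** Both "only if" statements follow from $F_\sigma(\cdot,0)=f$ on $S$. For the converses, suppose $z\in S$ and $\varepsilon>0$. In (a), the inequality $F_\sigma(z,0)<F_\sigma(z,\varepsilon)$ is a contradiction.

In (b), put $W=\sum_{i\in E}w_i^2$. At $(z,t)$ with $0<t\le\varepsilon$, we have $u=Wt^{2(\gamma-\delta)}<b$. Thus either $\Phi=0$ throughout, or

$$
\Phi=Wt^{\alpha+2(\gamma-\delta)}\,\varphi(u)/u.
$$

Since $\varphi(u)/u$ is nondecreasing, $F_\sigma(z,\cdot)$ is strictly increasing on $(0,\varepsilon]$. This contradicts local minimality. ∎

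**Remark 3.4.** If LICQ holds throughout a compact set, a finite cover gives one threshold for that set. The proofs also allow three other conventions.

- If $\varepsilon$ is restricted to $[0,\bar\varepsilon]$, Lemma 3.1 still holds, because it needs only $\partial_\varepsilon F_\sigma\le0$.
- If the exponents are even integers and $\varepsilon$ may be negative, replace $\varepsilon$ by $|\varepsilon|$.
- If the middle case of (2.3) requires $0<u<b$, its domain is still open and the arguments are unchanged.

## 4. Local exactness property

Theorem 3.2 does not assert that $F_\sigma$ has local minimizers. That is the role of the converse result below. Its proof adapts Dolgopolik's argument [2, Theorem 3], which uses Clarke's penalization by distance [1]. We claim no new idea for it.

The data may now be nonsmooth. For $\varepsilon>0$, we allow $f$ and $c$ in the definition of $F_\sigma$ to be replaced by regularizations $\tilde f(z,\varepsilon)$ and $\tilde c(z,\varepsilon)$. We assume the following for $z$ near $z^*$.

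- **(H1)** The function $f$ is Lipschitz with constant $L$.
- **(H2)** The error bound $\operatorname{dist}(z,S)\le\tau\|r(z,0)\|$ holds.
- **(H3)** For $0<\varepsilon\le\varepsilon_0\le1$, both $|\tilde f(z,\varepsilon)-f(z)|$ and $\|\tilde c(z,\varepsilon)-c(z)\|$ are at most $K\varepsilon^\beta$.

Without regularization, (H3) holds with $K=0$. For $C^1$ constraints, (H2) holds near any feasible point satisfying the Mangasarian–Fromovitz constraint qualification, and in particular LICQ [10].

**Theorem 4.1.** *Let $z^*$ be a local minimizer of (P). Assume (H1)–(H3) and $\beta\le\min\{\gamma,\rho\}$. Then there are $\sigma_0$ and a neighborhood $V$ of $z^*$ such that*

$$
F_\sigma(z,\varepsilon)\ge f(z^*)+(\sigma-\sigma_0)\varepsilon^\beta\qquad(z\in V,\ 0\le\varepsilon\le\varepsilon_0).
$$

*In particular, $(z^*,0)$ is a local minimizer of $F_\sigma$ for $\sigma>\sigma_0$.*

**Proof.** Only points with $\varepsilon>0$ and $u<b$ need attention. A nearest point $z'\in S$ to $z$ satisfies $\|z'-z^*\|\le2\|z-z^*\|$, so $f(z')\ge f(z^*)$ when $z$ is close to $z^*$. Put $M=L\tau$, and let $r$ be the regularized residual at $(z,\varepsilon)$. Then

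$$
f(z)\ge f(z^*)-M\|r(z,0)\|\ge f(z^*)-M\|r\|-M(K+\|w\|)\varepsilon^\beta. \tag{4.1}
$$

By (2.2), $\Phi\ge\varphi'(0)\varepsilon^{\alpha-2\delta}\|r\|^2$. Completing the square gives $M\|r\|-\Phi\le M^2\varepsilon^{2\delta-\alpha}/(4\varphi'(0))$. If $b<\infty$, we also have $M\|r\|\le M\sqrt b\,\varepsilon^\delta$. Hence, for a constant $C$ depending only on $M$ and the kernel,

$$
M\|r\|\le\Phi+C\varepsilon^\rho. \tag{4.2}
$$

Combining (4.1), (4.2) and (H3) proves the claim with $\sigma_0=K+M(K+\|w\|)+C$. ∎

The next example shows that, for barrier kernels with $\delta>0$, the restriction $\beta\le\min\{\gamma,\rho\}$ cannot be relaxed in Theorem 3.2(b) or Theorem 4.1.

**Example 4.2.** Minimize $-z$ subject to $z=0$, a problem for which LICQ holds everywhere. Take $w>0$, $\delta>0$ and $b<\infty$, with $\varphi(u)\to\infty$ as $u\to b$. Suppose $\beta>\min\{\gamma,\rho\}$.

Choose $\eta>0$ with $\eta^2<b$ and $\eta\varphi'(\eta^2)\le\frac12$. At $z=w\varepsilon^\gamma+\eta\varepsilon^\rho$, with $0<\varepsilon\le1$, we have $u\le\eta^2$ and $\Phi\le\frac12\eta\varepsilon^\rho$. Thus, for every $\sigma$ and all sufficiently small $\varepsilon$,

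$$
F_\sigma(z,\varepsilon)\le\sigma\varepsilon^\beta-w\varepsilon^\gamma-\tfrac12\eta\varepsilon^\rho<0.
$$

So $(0,0)$ is never a local minimizer.

Next, (4.2) with $M=2$ gives

$$
F_\sigma\ge\tfrac12\Phi+\sigma\varepsilon^\beta-C\varepsilon^\rho-w\varepsilon^\gamma.
$$

On each set $\{F_\sigma\le-t,\ \varepsilon\le1\}$ with $t>0$, it follows that $\varepsilon$ stays away from $0$ and $u$ stays away from $b$. These sets are therefore compact, and $F_\sigma$ attains a negative minimum over $\mathbb R\times[0,1]$ at some $(z_\sigma,\varepsilon_\sigma)$ with $\varepsilon_\sigma>0$. We have $\sigma\varepsilon_\sigma^\beta\le C+w$ and $|z_\sigma|\le w\varepsilon_\sigma^\gamma+\sqrt b\,\varepsilon_\sigma^\delta$. Hence these points tend to $(0,0)$ and belong to $\mathcal L_\sigma$ for large $\sigma$, although $\varepsilon_\sigma>0$.

## 5. Application to discrete problems

Let (P) now come from $(\bar{\mathrm P})$ through (2.1), with $m\ge1$. At a feasible point, the sum constraint and all $J_i$ quadratic constraints of block $i$ are active. These $J_i+1$ constraints involve only $J_i$ variables, so LICQ fails. Hypothesis (A1) is unaffected by this, and the corresponding case of Theorem 3.2 applies to every instance of $(\bar{\mathrm P})$.

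In [9], search engine advertising is modeled as an integer program. When all variables range over finite sets, we can list the local minimizers.

**Corollary 5.1.** *Suppose $n=0$, the kernel is truncated, $\gamma\ge\delta$ and $\beta\le\min\{\alpha,\delta\}$. Fix $\bar\varepsilon>0$. For all sufficiently large $\sigma$, the points of $\mathcal L_\sigma$ with $\varepsilon\le\bar\varepsilon$ are exactly the points $(v,0)$ with $v\in S$.*

**Proof.** One inclusion is Theorem 3.2(b). For the other, $S$ is finite, so each $v^*\in S$ is a local minimizer of (P). If $|v_{i,j}-v^*_{i,j}|\le\frac12$, one of the three inequalities on $v_{i,j}$ in (2.1) has residual at least $\frac12|v_{i,j}-v^*_{i,j}|$. Hence (H2) holds with $\tau=2$. Apply Theorem 4.1 at each point of $S$ and take the largest threshold. ∎

For such problems, local minimality of the penalty function therefore certifies feasibility, but does not distinguish an optimal assignment from any other feasible one.

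## 6. Conclusion

Within the stated ranges of exponents and for bounded $\varepsilon$, exactness of (2.3) follows from the single inequality (3.1). For a truncated kernel, the definition of the penalty function already bounds its right-hand side, which gives an explicit threshold without a constraint qualification. For other kernels, LICQ supplies the bound locally.
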